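# A Short Convergence Proof for Hasty Congregational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hasty Congregational Gradient Descent (HCGD) searches online for a global minimum by running several gradient descents at once and restarting those which have stalled, sparing the one that looks best. This paper gives a short, self-contained proof of the convergence theorem of Blackmore, Williamson and Mareels, with one misprint corrected. A single descent inequality, which survives restarts, shows both that a good estimate is never lost and that restarts keep occurring. The non-global critical points never have to be examined, and this closes a case left open in the original proof.

## I. INTRODUCTION

Online gradient descent can settle in a poor local minimum. The congregational algorithm of [2] addresses this by keeping a population of estimates and restarting all but the fittest at fixed intervals. In the HCGD algorithm of Blackmore, Williamson and Mareels [1], restarts are instead triggered by an online estimate of the gradient.

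Theorem 4 of [1] says that the algorithm stays near the global minimiser once it gets close enough, and bounds the distribution and mean of the time this takes. The only earlier proof known to us is the one in [1]. It treats an idealised continuous time algorithm and transfers the conclusions, basin by basin, using averaging theory from [2]. Its last paragraph leaves open the lifetime of members that start near the boundary of a basin.

The proof below uses two observations. First, if we follow a member and pass to the selected member whenever ours is restarted, the resulting sequence obeys the same descent inequality as an uninterrupted run. Second, while the algorithm is looking for a member to restart and finding none, $N-1$ members have large gradients. The cost is bounded below, so this cannot last long, wherever those members are.

Several ingredients are borrowed. Block averaging followed by Gronwall's inequality is classical [7], and descent over blocks of ordered data is used in [4], [6]. The accuracy of the online estimates is the subject of [1, Lemma 12], and is reproved here. Descent along a changing best member appears, with exact costs, in [5]. Our counting argument resembles the bound on total work in list scheduling [3], and waiting for a successful draw is standard in random search [8].

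Sections II and III set up the problem. The theorem is stated in Section IV and proved in Section V. Section VI compares it with [1] and gives counterexamples which explain how the original statement has to be read.

## II. NOTATION

The instantaneous cost is $\phi:A\times X\to\mathbb R$, where $A\subset\mathbb R^m$, and $J(a)$ is the average of $\phi(a,x_k)$ over a fixed input sequence $(x_k)$. Gradients are taken with respect to $a$. The global minimiser of $J$ is $a^*$, and $A^*$ is its basin of attraction for

$$\dot y=-\nabla J(y). \tag{1}$$

*Definition 1:* For $\gamma>0$, let $N_\gamma$ be the connected component of $\{\|\nabla J\|\le\gamma\}$ containing $a^*$, and let $C_\gamma=\{a: J(a)\le\max_{N_\gamma}J\}$.

We abbreviate $\gamma'=(1+2\gamma)\gamma$ and $\gamma''=(1+3\gamma)\gamma$.

## III. THE HCGD ALGORITHM

The parameters are a flatness $\gamma>0$, step sizes $\alpha,\beta\in(0,1)$ and $\mu>0$, a congregation size $N\ge2$, and a transition time $\tau>0$. Only $\lceil\tau\rceil$ matters, so we take $\tau$ to be an integer.

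Let $\xi_1,\xi_2,\dots$ be independent *draws* from a distribution $D$, used in order. Each member has a position $a$ and estimates $\Phi$ and $\Gamma$. To start or restart a member is to place it at the next draw and set $\Phi=0$, $\Gamma=0$. All members start at time 0, with member 1 selected.

A time is a *test* if at least $\tau$ steps have passed since the latest draw. At a test the member with least $\Phi$ is selected, ties going to the lowest index, and every other member with $\|\Gamma\|\le\gamma$ is restarted. At each time $k$, after any test, every member is updated by

$$
\begin{aligned}
a_{k+1}&=a_k-\mu\nabla\phi(a_k,x_k),\\
\Phi_{k+1}&=(1-\alpha)\Phi_k+\alpha\,\phi(a_k,x_k),\\
\Gamma_{k+1}&=(1-\beta)\Gamma_k+\beta\,\nabla\phi(a_k,x_k).
\end{aligned}
$$

Thus every member entering a test is at least $\tau$ steps old, distinct restart times are at least $\tau$ apart, and every time is followed by a test within $\tau$ steps. A *run* is the sequence of positions of one member from a draw up to and including the position at which it is next restarted.

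Let $\hat a_k$ be the position of the selected member. The convergence time is

$$\hat k=\min\{j\ge0:\hat a_k\in C_{\gamma''}\text{ for all }k\ge j\}.$$

## IV. THE CONVERGENCE THEOREM

The assumptions are those of [1].

*C1* The sets $A^0\subset A$ and $X$ are compact.

*C2* The distribution $D$ is continuous, with support $A^0$.

*C3* On a compact domain $\Omega$, the functions $\phi$ and $\nabla\phi$ are bounded and Lipschitz in $a$, uniformly in $x$.

*C4* As $L\to\infty$, $\frac1L\sum_{j=k}^{k+L-1}\phi(a,x_j)\to J(a)$ uniformly in $a$ and $k$.

*C5* There are finitely many local minima of $J$, the point $a^*$ is interior to $A^0$, and each solution of (1) is bounded for $t\ge0$.

*C6* The step sizes are linked so that $\mu/\alpha\to0$ and $\mu/\beta\to0$ as $\alpha,\beta\to0$.

Two conventions used in [1] need to be explicit.

(i) The domain in *C3* contains the estimates: for small step sizes, all members stay in a fixed compact set $K\supset A^0$ interior to $\Omega$. Boundedness is invoked in the proof of [1, Lemma 12]. Example 10 shows that the theorem is false without it.

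(ii) The global minimiser is unique and $A^*$ is open, as in [1, Sections IV and V]. In particular $\sigma:=D(A^*)>0$.

For $\eta\in(0,1)$ put $u=(1-\eta)(1-(1-\eta)\sigma)$, $v=(1-\eta)(1-\sigma)$, and

$$\lambda_-=\frac1{N-1}\left(\frac{(1-\eta)^2\sigma}{(1-v)^2}-N\right),\qquad 
\lambda_+=\frac1{N-1}\left(\frac{1-v}{(1-\eta)^4\sigma^2}-1\right).$$

*Theorem 2:* Under these assumptions, let $\eta\in(0,1)$ and $\theta>0$. There is $\gamma_0>0$ such that each $\gamma<\gamma_0$ admits $\alpha_0,\beta_0>0$, independent of $N$, for which the following hold whenever $\alpha<\alpha_0$, $\beta<\beta_0$ and $\tau\ge\tau_0:=\theta/\mu$.

*R1.* $\hat k\le\min\{k:\hat a_k\in C_{\gamma'}\}$.

*R2.* For some $T_1,T_2>0$ and all $k\ge 0$,

$$\Pr\{\hat k\le k\}>1-u^N+v^N\,\frac{1-u^{N-1}}{1-v^{N-1}}\left(1-v^{\lfloor (k-T_1)/T_2\rfloor(N-1)}\right).$$

(If $\sigma=1$, the right side is defined only for $k\ge T_1$.)

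*R3.* For some $t^*_\gamma=\tilde t^*_\gamma\ge0$ and $t^{loc}_\gamma=\tilde t^{loc}_\gamma\ge0$,

$$\lambda_-t^{loc}_\gamma+t^*_\gamma\le\mathbb E(\hat k)\le\lambda_+(\tilde t^{loc}_\gamma+1)+\tilde t^*_\gamma+1 .$$

This is [1, Theorem 4], with *R1* in the form argued in the appendix of that paper. Its statement prints $\frac53\gamma$ for $\gamma'$, which is false (Example 8). In *R3*, [1] asks only that $\tilde t\to t$ as $\gamma\to0$.

Since *R2* and *R3* leave their constants unspecified, they say little about speed. We deduce them from a stronger bound which holds on every realisation:

$$\hat k\le\frac{S-1}{N-1}\,T^{loc}+T^*,\qquad T^{loc}=\frac c\mu+2(N-1)\tau,\qquad T^*=\frac c\mu+\tau. \tag{2}$$

Here $S$ is geometric with success probability $p\in[(1-\eta)\sigma,\sigma]$, and $c$ depends only on the problem and on $\gamma$. Our constants in *R3* satisfy $t^*_\gamma\le T^*$ and $t^{loc}_\gamma\le T^{loc}$. As $\theta$ is arbitrary, $\tau$ can be as small a fraction of the descent time scale $1/\mu$ as desired.

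## V. CONVERGENCE ANALYSIS

Below, $o(1)$ refers to $\alpha,\beta\to0$. All $o$ and $O$ estimates are uniform in the draws, the times, $N$, and $\tau\ge\theta/\mu$. We begin with a single run.

*Lemma 3:* Let $k\le l$ be times in a run $(a_j)$.

1. If the run is at least $\tau$ steps old at time $l$, then $\Phi_l=J(a_l)+o(1)$ and $\Gamma_l=\nabla J(a_l)+o(1)$.
2. For some positive $\varepsilon=o(1)$,
$$J(a_l)\le J(a_k)+\varepsilon-\mu\sum_{j=k}^{l-1}\left(\|\nabla J(a_j)\|^2-\varepsilon\right). \tag{3}$$
3. Fix $T$. If $y$ solves (1) with $y(0)=a_k$, and $\mu(l-k)\le T$, then $a_l=y(\mu(l-k))+o(1)$.

*Proof:* The averages in *C4* have uniformly bounded and uniformly Lipschitz gradients. By the Arzelà–Ascoli theorem, any sequence of these gradients with $L\to\infty$ has a uniformly convergent subsequence, and *C4* identifies the limit as $\nabla J$ in the interior of $\Omega$. So $\nabla J$ is bounded and Lipschitz there, and the uniform convergence in *C4* holds on $K$ for each of the pairs

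$$(f,\bar f)=(\phi,J),\qquad(\nabla\phi,\nabla J),\qquad(\nabla J\cdot\nabla\phi,\ \|\nabla J\|^2).$$

Put $e_j=f(a_j,x_j)-\bar f(a_j)$ and $L=\lceil(\alpha+\beta)^{-1/2}\rceil$. In $L$ steps the run moves by $O(\mu L)=o(1)$, so any $L$ consecutive errors have mean $o(1)$. Cutting a sum into such blocks and a remainder gives

$$\|e_j+\dots+e_{j+n-1}\|\le n\,o(1)+O(L). \tag{4}$$

For part 1, take $f=\phi$, write $q=1-\alpha$, and let $s\ge\tau$ be the age of the run. Then

$$\Phi_l-J(a_l)=\alpha^2\sum_{n\ge1}q^{n-1}\sum_{i=1}^{\min(n,s)}e_{l-i}
+\alpha\sum_{i=1}^sq^{i-1}\big(J(a_{l-i})-J(a_l)\big)-q^sJ(a_l).$$

Since $\sum_n nq^{n-1}=\alpha^{-2}$, the three terms are $o(1)+O(\alpha L)$, $O(\mu/\alpha)$ and $O(e^{-\theta\alpha/\mu})$. All are $o(1)$. The same calculation with $\nabla\phi$ and $\beta$ handles $\Gamma$.

For part 2, sum the Taylor expansions

$$J(a_{j+1})=J(a_j)-\mu\nabla J(a_j)\cdot\nabla\phi(a_j,x_j)+O(\mu^2)$$

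and apply (4) to the third pair.

For part 3, let $\delta_n=\|a_{k+n}-y(\mu n)\|$. Subtracting the integral form of (1) from the summed updates, and applying (4) to the second pair, gives $\delta_n\le o(1)+O(\mu)\sum_{i<n}\delta_i$. By induction, $\delta_n\le o(1)(1+O(\mu))^n=o(1)$. This is valid until $y$ reaches the boundary of $\Omega$. It keeps $y$ within $o(1)$ of $K$, so the boundary is not reached. ∎

*Definition 4:* A *line* is a sequence $(b_j)_{j\ge k}$ of positions obtained by following a member from time $k$ and, whenever the member being followed is later restarted, switching to the member selected at that test.

*Lemma 5:* Inequality (3) holds along every line, with a larger $\varepsilon=o(1)$. Also, at a test the cost of the selected member exceeds that of any member entering the test by at most $\varepsilon$.

*Proof:* The second claim follows from part 1 of Lemma 3. In particular, a switch raises the cost by at most $o(1)$. Between times $k$ and $l$ there are at most $1+\mu(l-k)/\theta$ switches. Adding (3) over the pieces between switches therefore introduces an extra error of $o(1)(1+\mu(l-k))$, which is absorbed by enlarging $\varepsilon$. ∎

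We now choose the constants. Put $V=J-J(a^*)$ and $M=1+\max_KV$. The compact set $K\setminus A^*$ omits $a^*$, so there is $d>0$ with $K\cap\{V\le3d\}\subset A^*$. The only critical point in this sublevel set is $a^*$.

Call a point of $A^0\cap A^*$ *good* if its solution of (1) satisfies $\|\nabla J\|\ge2\gamma_0$ for as long as $V>d$. A solution starting in $A^*$ reaches $\{V\le d\}$ in finite time, with its gradient bounded away from zero beforehand. Hence the good set increases to $A^0\cap A^*$ as $\gamma_0\downarrow0$. Choose $\gamma_0\le\frac13$ so that a draw is good with probability $p\in[(1-\eta)\sigma,\sigma]$.

Take a closed ball $U\subset A^0\cap\{V\le d\}$ centred at $a^*$, and require also that $2\gamma_0<\min_{\partial U}\|\nabla J\|$. For $\gamma<\gamma_0$, the sets $N_{\gamma'}\subset N_{\gamma''}$ are then compact neighbourhoods of $a^*$ inside $U$. Let $c_1$ and $c_2$ be the maxima of $V$ on them, so that $C_{\gamma'}=\{V\le c_1\}$ and $C_{\gamma''}=\{V\le c_2\}$. The value $c_1$ is attained at a noncritical point interior to $N_{\gamma''}$, so

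$$0<c_1<c_2\le d.$$

Finally, let $2g>0$ be the minimum of $\|\nabla J\|^2$ on $K\cap\{c_1\le V\le3d\}$. Take the step sizes so small that $\mu\le1$, that $\|\Gamma-\nabla J\|\le\gamma/2$ for members entering a test, and that

$$\varepsilon\le\min\{1,\ g,\ (c_2-c_1)/5,\ \gamma^2/16\}.$$

The first use of (3) is to show that a low cost is never lost.

*Lemma 6:* If $V(\hat a_k)\le c_1$, then $\hat k\le k$. If some member has $V\le2d$ at time $k$, then $\hat k\le k+\lceil 2d/(\mu g)\rceil+\tau$.

*Proof:* We claim that a line with $V(b_k)\le2d$ satisfies

$$V(b_l)\le\max\{c_1+2\varepsilon,\ V(b_k)+\varepsilon-\mu g(l-k)\}\qquad(l\ge k). \tag{5}$$

By induction on $l$, we may assume $V(b_j)\le3d$ for $k\le j<l$. Each such $j$ with $V(b_j)\ge c_1$ contributes at least $g$ to the sum in (3). If every $j$ is of this kind, (3) gives the second bound in (5). Otherwise apply (3) from the last $j$ with $V(b_j)<c_1$. The first summand is at least $-\varepsilon$ and the others are positive, which gives the first bound.

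Suppose now that a line has $V\le c_1+2\varepsilon$ from time $k'$ onwards. At each test after $k'$, the selected member has $V\le c_1+3\varepsilon$ by Lemma 5. Applying (5) to that member gives $V(\hat a_l)\le c_1+4\varepsilon\le c_2$ until the next test. So $\hat a_l\in C_{\gamma''}$ from the first test after $k'$ onwards.

For the first assertion, use the line from $\hat a_k$ and $k'=k$. Before the next test, $\hat a_l$ is this line itself. For the second, use the line from the given member and $k'=k+\lceil2d/(\mu g)\rceil$. ∎

The second use of (3) is to show that draws keep coming. Let $k_s$ be the time at which $\xi_s$ is used, and set $c=8M/\gamma^2+2d/g+1$ in (2).

*Lemma 7:* For every $s\ge1$, $\;k_s\le\dfrac{s-1}{N-1}\,T^{loc}$.

*Proof:* Let $k\le k_s$ be a nonnegative integer, so that at most $s-1$ runs begin before time $k$. Let $Q$ count the tests before $k$ at which no member is restarted. Every other time before $k$ lies in $[k_i,k_i+\tau)$ for some $i<s$, so

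$$Q\ge k-(s-1)\tau.$$

At each of these $Q$ tests, the $N-1$ unselected members have $\|\Gamma\|>\gamma$, and hence $\|\nabla J\|\ge\gamma/2$. By (3), the sum of $\|\nabla J\|^2-\varepsilon$ over any stretch of a run is at most $M/\mu$. Adding over all runs before time $k$ gives

$$(N-1)Q\,\frac{\gamma^2}4-Nk\varepsilon\le(s-1)\frac M\mu .$$

Since $N\varepsilon\le(N-1)\gamma^2/8$, it follows that

$$\frac k2-(s-1)\tau\le Q-\frac k2\le\frac{s-1}{N-1}\cdot\frac{4M}{\mu\gamma^2}.$$

This bounds every $k\le k_s$, so $k_s$ is finite and satisfies the stated bound. ∎

*Proof of Theorem 2:* Let $\xi_S$ be the first good draw. We first prove (2).

Along the solution of (1) from $\xi_S$, the cost falls at rate at least $4\gamma_0^2$ until $V\le d$. This takes time at most $T=M/(4\gamma_0^2)$. By parts 1 and 3 of Lemma 3, the run from $\xi_S$ has $\|\Gamma\|\ge2\gamma_0-o(1)>\gamma$ at every test before the corresponding time, so it is not restarted. It therefore reaches $V\le d+o(1)\le2d$ within $T/\mu$ steps, provided $\alpha_0,\beta_0$ are small enough. Lemma 6 now gives

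$$\hat k\le k_S+T^*, \tag{6}$$

and Lemma 7 turns this into (2).

*R1.* This is the first assertion of Lemma 6.

*R2.* By (2), for integers $r\ge0$,

$$\Pr\{\hat k>T^*+rT^{loc}\}\le(1-p)^{1+r(N-1)}. \tag{7}$$

Since $0\le v<u<1$, the right side of *R2* never exceeds $1-u^N+v^N<1$. By (7), the left side exceeds this number for all $k$ from some $k'>0$ onwards. If $v>0$, choose an integer $r_0\ge0$ such that the right side is negative whenever the floor in it is at most $-r_0$. If $v=0$, take $r_0=0$. Then $T_2=T^{loc}$ and $T_1=k'+r_0T_2$ also take care of $k<k'$.

*R3.* Let $\lambda=\mathbb E(S-1)/(N-1)=(1/p-1)/(N-1)$. As $1-v\ge\sigma$,

$$\frac{(1-\eta)^2\sigma}{(1-v)^2}\le\frac1\sigma\le\frac1p\le\frac1{(1-\eta)\sigma}\le\frac{1-v}{(1-\eta)^4\sigma^2},$$

so $\lambda_-\le\lambda\le\lambda_+$. Split $\hat k$ into the time spent before and after the first good draw, by setting

$$t^{loc}_\gamma=\lambda^{-1}\,\mathbb E\min(\hat k,k_S),\qquad t^*_\gamma=\mathbb E\max(\hat k-k_S,0).$$

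(If $p=1$, then $k_S=0$ almost surely and we take $t_\gamma^{loc}=0$.) Lemma 7 gives $t^{loc}_\gamma\le T^{loc}$, and (6) gives $t^*_\gamma\le T^*$. Both constants are therefore finite, and $\mathbb E(\hat k)=\lambda t^{loc}_\gamma+t^*_\gamma$ lies between the required bounds. ∎

## VI. COMPARISON WITH THE ORIGINAL ANALYSIS

The proof needs no idealised algorithm, no averaging theorem for stable equilibria, no gradient domination inequality such as [1, (22)], and no analysis of the other basins. The finiteness of the set of local minima is not used. Lemma 7 applies to all starting points, including those left untreated in [1].

The analysis in [1] takes $\tau_0$ of order $1/\min(\alpha,\beta)$. It also takes for granted that the only flat points near $a^*$ are those connected to it, which in our notation means

$$K\cap\{V\le3d\}\cap\{\|\nabla J\|\le\gamma'\}=N_{\gamma'}.$$

We have not assumed this. When it holds, our proof allows that choice of $\tau_0$ too. A large enough multiple of $1/\min(\alpha,\beta)$ controls the term $q^sJ(a_l)$ in Lemma 3 and its analogue for $\Gamma$. A switch made in $\{V\le 3d\}$ then starts in $N_{\gamma'}$ and lands in $\{V\le c_1+\varepsilon\}$. So (5), with $c_1+\varepsilon$ for $c_1$, follows by applying (3) to single runs, and Lemma 7 only ever uses single runs.

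The following examples concern the statement of the theorem and are not needed for its proof. In each, $D$ is uniform on $A^0$.

*Example 8 (the misprint in R1):* Let $\phi=J=a^2/2$ and $A^0=[-1,1]$, so that $C_\gamma=[-\gamma,\gamma]$. If $\gamma<\frac29$, then $\gamma''<|\xi_1|\le\frac53\gamma$ with positive probability. On this event the printed form of *R1* gives $\hat k=0$, although $\hat a_0\notin C_{\gamma''}$.

Section V uses only $0<\gamma'<\gamma''\le2\gamma$. It therefore also proves the other natural correction, which keeps $\frac53\gamma$ and defines $\hat k$ using $C_{2\gamma}$.

*Example 9 (the constants in R3):* The appendix of [1] proposes particular values for $t^*_\gamma$ and $t^{loc}_\gamma$. They are the conditional means, inside and outside $A^*$, of the larger of $\tau$ and the time the averaged descent takes to become flat. With these values *R3* is false, however $\tau_0$ is chosen.

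Let $J'(a)=a(a+1)^2$ and $A^0=[-2,1]$, so that $\sigma=\frac23$, and take

$$\phi(a,x)=J(a)-x\arctan a,\qquad x_k=\frac1{k+1}. \tag{8}$$

For small $\mu$, each update is an increasing map of $A^0$ into itself. An uninterrupted run eventually becomes and stays nonnegative, because $\sum x_k=\infty$. It then tends to 0, because $x_k\to0$. By monotonicity this convergence is uniform over runs begun at time 0.

For large $\tau$, member 1 therefore enters $C_{\gamma'}$ before the first test, and *R1* bounds $\hat k$ independently of $\tau$. The time to become flat is bounded, so both proposed constants equal $\tau$ for large $\tau$. The proposed lower bound is then $(\lambda_-+1)\tau$, which tends to infinity with $\tau$ if $\eta$ is small.

*Example 10 (convention (i)):* Let $A^0=[-1,1]$. Take a smooth $J$ which equals $a^2$ for $a\le\frac12$, rises to $J(1)=2$, and then decreases strictly to the limit 1, with critical points exactly at $0,1,2,\dots$. Then *C5* and (ii) hold. With $\phi$ as in (8), the uninterrupted run $(z^i_k)_{k\ge0}$ from 1 with $\mu=1/i$ increases strictly to infinity.

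Let $(i_r)$ list each integer $i\ge2$ infinitely often. Choose even integers $\tau_r$ growing so fast that the windows $[\tau_r/2,\tau_r)$ are disjoint and the points $w_k=z_k^{i_r}$, for $k$ in the $r$th window, increase strictly to infinity.

For each such $k$, subtract from $\phi(\cdot,x_k)$ a smooth nonnegative bump with maximum 10 at $w_k$. Take the supports to be disjoint intervals of length at most 1 in $(1,\infty)$, with the $k$th containing no point $z_k^i$ other than $w_k$. This is possible because $z_k^i\to1$ as $i\to\infty$. The runs $z^i$ are unchanged, *C4* still holds, and *C3* holds on every compact set.

Now take $N=2$, $\mu=1/i$, $\alpha=\beta=\sqrt\mu$, and initial draws $0$ and $1$. Let $\tau=\tau_r$, where $i_r=i$ and $r$ is large. Member 1 stays in $[0,\frac12]$ and has $\Phi_\tau\ge-\pi/2$, while member 2 has

$$\Phi_\tau\le2-10\left(1-(1-\alpha)^{\tau/2}\right)<-\pi/2 .$$

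So $J(\hat a_\tau)>1$, although $\hat a_0=a^*$. By continuity, *R1* fails for all nearby initial draws, and hence with positive probability. This happens for arbitrarily small step sizes and, for each of them, arbitrarily large $\tau$.

## VII. CONCLUSIONS

The convergence theorem for HCGD follows from one averaging estimate and two uses of the resulting descent inequality. Along a line, the inequality keeps the selected member near the global minimiser. Summed over the congregation, it forces new draws at a steady rate. The argument also gives the geometric tail (7), so for fixed admissible parameters $\hat k$ is finite with probability one.
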